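# Faces of the Data Cone and Stability of Best Shape-Preserving Interpolation

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider best approximation in $L_2(a,b)$ by $N$-convex functions having $L>N$ prescribed averages against B-splines of order $k$. Here $N\ge1$, $k+N\ge3$, and the knots are simple and interior to the interval. All faces of the data cone are determined by a counting rule. Reaching the minimal face of a data vector can take $\lceil (L-N)/2\rceil$ exposing steps, and never takes more. Nevertheless, the best approximation depends continuously on the data throughout the cone. For increasing functions we find, at every boundary data vector, the largest Hölder exponent valid for all bounded approximated functions. In particular, the minimum norm increasing interpolant is Hölder continuous at each data vector with exponent $1/(2k^{\lfloor L/2\rfloor})$, and for every choice of knots there are data at which no larger exponent holds.

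## 1. Introduction

Chui, Deutsch, and Ward [4] studied best approximation in a Hilbert space from the set
$$K(d)=C\cap A^{-1}(d),$$
where $C$ is a closed convex cone and $A$ is a bounded linear operator of finite rank. Let $F$ be the minimal face of the data cone $AC$ containing $d$, and let $C_F=C\cap A^{-1}(F)$. They proved [4, Theorem 2.6] that for each $x$ there is a $y$ with
$$P_{K(d)}(x)=P_{C_F}(x+A^*y). \tag{1.1}$$
They described $C_F$ explicitly when $F$ is exposed, and treated two examples with B-spline data. In both, the face turned out to be exposed.

This suggests two questions. How far from being exposed can a face be for such data? And since $C_F$ jumps when $d$ passes from one face to another, does the best approximation jump with it? We answer both for the cones of increasing, convex, and, more generally, $N$-convex functions. The data are $L>N$ averages against B-splines of order $k$ with simple knots interior to the interval, and $q:=k+N-1\ge2$.

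For the first question, we list all the faces and give a counting procedure that computes $C_F$ from any one interpolant. The *depth* $s$ of $d$ is the number of times one must pass to an exposed face before reaching $F$. Its maximum is exactly $\lceil (L-N)/2\rceil$, however the knots are placed.

For the second, we show that $d\mapsto P_{K(d)}(x)$ is continuous on all of $AC$. This is false for the cone of positive functions. The modulus of continuity is governed by the depth. To each boundary point $d$ we attach an explicit number $\theta\in\{q^{-s},\frac12q^{1-s},q^{1-s}\}$. For bounded $x$, the best approximation is Hölder continuous at $d$ with exponent $\theta/2$, with a constant depending on $d$ and $x$. For increasing functions, this exponent is attained at every boundary point by some bounded $x$. For $N\ge2$ we determine the best exponent only to within a factor of at most four. As an illustration, the minimum norm increasing interpolant to twelve hat function averages can move by a multiple of $\varepsilon^{1/128}$ when the data move by $\varepsilon$, even for equally spaced knots.

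Formula (1.1) was extended to convex sets in [6] and applied to $N$-convex functions in [7]. Well-posedness of convex best interpolation, where $C$ is the positive cone, is studied in [9]. Our data cone is, up to a subspace, the moment cone of a family of B-splines. This cone goes back to Popoviciu [14] and was investigated by Pinkus and Wulbert [13]. The related moment theory is in [10, 12], and our counting rule is a local form of the classical index of a measure. The closest earlier result that we know is due to Cibulka, Matoušek, and Paták [5]. In the case $q=2$ they showed that the existence of an interpolant is a nonlocal property, and constructed data whose semidefinite certificates are doubly exponentially large. The chain reaction used in Section 4 is of the same kind.

Passing repeatedly to exposed faces is the facial reduction of Borwein and Wolkowicz [3], and the depth is called the singularity degree in optimization. For moment problems the process is the core variety iteration [1, 8], and a specially constructed space with many steps appears in [1]. The idea that each step costs a root in an error bound is Sturm's [16] (see also [11]), and Lemma 3.3 follows it. Such a bound does not by itself give continuity, because it does not produce interpolants of the perturbed data near a given interpolant. The classification of the faces, the maximal depth, the continuity theorem, and the exact exponents appear to be new.

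Section 2 describes the faces (Theorems 2.5 and 2.6). Section 3 contains the stability estimate (Theorem 3.2). Section 4 deals with its sharpness (Theorems 4.1 and 4.2).

## 2. Faces of the Data Cone

In all that follows, $I=(a,b)$ is bounded, $a<t_1<\dots<t_n<b$, and $T=[t_1,t_n]$. The integers $k,N\ge1$ satisfy
$$q:=k+N-1\ge2,\qquad D:=n-q-1\ge1 .$$
Let $M_1,\dots,M_{n-k}$ be the B-splines of order $k$ on these knots, and let $Ax=(\langle x,M_i\rangle)_{i=1}^{n-k}$ for $x\in L_2(I)$. Thus $L=n-k$ and $D=L-N$.

The cone $C$ consists of those $x\in L_2(I)$ whose $N$th distributional derivative $\mu_x$ is a nonnegative measure. For $Z$ closed in $I$, put $C_Z=\{x\in C\mid \operatorname{supp}\mu_x\subset Z\}$. The letters $c,c',c_1,\dots$ denote positive constants that may change from line to line. They may depend on the setting, on $d$, and on $x$, but never on the perturbation of $d$.

Let $B_1,\dots,B_D$ be the B-splines of *degree* $q$, so that $B_\alpha$ has support $[t_\alpha,t_{\alpha+q+1}]$. Let $S$ be their span, $B=(B_1,\dots,B_D)$, and $m(\mu)=\int B\,d\mu$. For a finite signed measure $\lambda$ on $T$, with total variation $|\lambda|$, set
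$$J\lambda(t)=\int_{\tau\le t}\frac{(t-\tau)^{N-1}}{(N-1)!}\,d\lambda(\tau),\qquad \|\lambda\|_*=\sup\Big\{\int\psi\,d\lambda\ \Big|\ |\psi|\le1,\ \operatorname{Lip}\psi\le1\Big\}.$$
Then $(J\lambda)^{(N)}=\lambda$. Call $z\in L_2(I)$ *tame* if $N\ge2$, or if $z$ is bounded on $T$. Elements of $C$ are tame.

**Lemma 2.1.** *The following hold.*

(1) *There is a linear surjection $\Delta:\mathbb R^{n-k}\to\mathbb R^D$ with $\Delta Ax=m(x^{(N)})$ whenever $x^{(N)}$ is a signed measure. Its kernel is $A\Pi_{N-1}$, where $\Pi_{N-1}$ denotes the polynomials of degree less than $N$.*

(2) *For $d\in AC$ there is a measure $\nu\ge0$ on $T$ with $m(\nu)=\Delta d$ and $|\nu|\le c|d|$. For $x\in C$ we have $\mu_x(T)\le c\|x\|$. These constants are independent of $d$ and $x$.*

(3) *For tame $z$ we have $|\langle z,J\lambda\rangle|\le c_z\|\lambda\|_*$. Moreover, $\|J\lambda\|_{L_1}+|AJ\lambda|\le c\|\lambda\|_*$ and $\|J\lambda\|^2\le c|\lambda|\,\|\lambda\|_*$.*

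(4) *Let $x_0\in K(d)$, $\mu_{x_0}+\lambda\ge0$, and $m(\lambda)=\Delta(d'-d)$. Then $x_0+J\lambda+f\in K(d')$ for some $f\in\Pi_{N-1}$ with $\|f\|\le c(|d'-d|+|AJ\lambda|)$. Given $\lambda$, one can choose such a $d'$ with $|d'-d|\le c|m(\lambda)|$.*

*Proof.* (1) We have $\int B_\alpha\,dx^{(N)}=(-1)^N\langle x,B_\alpha^{(N)}\rangle$, and the $B_\alpha^{(N)}$ are independent combinations of the $M_i$. This defines $\Delta$. Its kernel has dimension $N$ and contains $A\Pi_{N-1}$. If $f\in\Pi_{N-1}$ and $Af=0$, then a $k$-fold primitive of $f$ has vanishing $k$th divided differences. This primitive has degree at most $q$ and agrees at $n>q$ knots with a polynomial of degree less than $k$. Hence $f=0$.

(2) On $[t_1,t_2]$ the vector $B(t)$ is a nonnegative multiple of $B(t_2)$, and similarly at the other end. So $\nu$ can be placed on $[t_2,t_{n-1}]$, where $\sum B_\alpha\ge c$. For the second bound, test $\mu_x$ against a nonnegative function in $C_c^\infty(I)$ that equals $1$ on $T$.

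(3) By Fubini's theorem, $\langle z,J\lambda\rangle=\int\psi\,d\lambda$, where $\psi$ is, up to sign, an $N$-fold primitive of $z$. It is Lipschitz on $T$ when $z$ is tame, and $c_z\le c\|z\|_\infty$ when $z$ is bounded. Also $\|J\lambda\|_\infty\le c|\lambda|$. The assertions follow.

(4) The vector $d'-d-AJ\lambda$ lies in $\ker\Delta$, so (1) applies. ∎

The *cells* are the intervals $[t_i,t_{i+1}]$ and the two *outer* cells $(a,t_1]$ and $[t_n,b)$. The union of the outer cells is denoted by $O$. A *solid* set is a union of cells containing $O$, and its *gaps* are the components of its complement in $I$. For $G=(t_u,t_v)$, let $S_G=\operatorname{span}\{B_\alpha\mid u\le\alpha\le v-q-1\}$.

We use three standard facts; see [15, Chapter 4], and [2] for (S2).

**(S1)** An element of $S$ that vanishes identically on no cell of $[t_i,t_l]$ has fewer than $l-i+q$ zeros there, counted with multiplicities up to $q$.

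**(S2)** Let $z_1\le\dots\le z_r$, with no point listed more than $q$ times, and let $\alpha_1<\dots<\alpha_r$. Then $\det(B_{\alpha_g}(z_h))\ge0$, where repeated points stand for successive derivatives. The determinant is positive if $B_{\alpha_h}(z_h)>0$ for all $h$.

**(S3)** The B-splines that do not vanish identically on a given union of cells are linearly independent there.

**Definition 2.2.** A *weight* is a function $w:I\to\{0,1,2\}$, and $w(H)=\sum_{t\in H}w(t)\in[0,\infty]$. A spline *satisfies $w$ on $H$* if it has a zero of multiplicity at least $w(t)$ at each $t\in H$. Let $S(w)$ be the space of those $\sigma\in S$ that satisfy $w$ on $I$. An interval $G=(t_u,t_v)$ is *$w$-light* if
$$w(G\cap[t_i,t_l])+q\kappa<l-i+q\qquad(u\le i<l\le v),$$
where $\kappa$ is the number of elements of $\{i,l\}\cap\{u,v\}$.

A light interval has at least $q+1$ cells and contains only finitely many points of positive weight.

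**Lemma 2.3.** *Let $w$ be a weight.*

(1) *Let $G=(t_u,t_v)$ be $w$-light and $Q(t)=\prod_{\xi\in G}(t-\xi)^{w(\xi)}$. The conditions imposed by $w$ on $G$ are linearly independent on $S_G$. There is a $\sigma_G\in S_G\cap S(w)$ with $Q\sigma_G\ge0$ and*
$$|\sigma_G(t)|\ge c\,(t-t_u)^q(t_v-t)^q|Q(t)|\qquad(t\in G). \tag{2.3.1}$$

(2) *Let $U(w)$ be what remains of $I$ when all $w$-light intervals are deleted. Then $U(w)$ is the union of the cells on which all elements of $S(w)$ vanish. Its gaps are $w$-light.*

(3) *Let $U$ be a solid set with $w$-light gaps, let $\sigma\in S$, and assign a sign to each component of $U$. Then some element of $S$ agrees on each component with $\sigma$ times that sign, and satisfies $w$ on the gaps.*

*Proof.* (1) Fix $t^*\in G$ with $w(t^*)<q$. List the zeros of $Q$ with multiplicity, together with one more copy of $t^*$, as $z_1\le\dots\le z_r$.

*Claim.* There are indices $u\le\alpha_1<\dots<\alpha_r\le v-q-1$ with $B_{\alpha_h}(z_h)>0$ for all $h$.

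For $z\in G$, the indices $\alpha\in[u,v-q-1]$ with $B_\alpha(z)>0$ form a nonempty interval $[\alpha^-(z),\alpha^+(z)]$. Put $\alpha_1=\alpha^-(z_1)$ and $\alpha_h=\max\{\alpha_{h-1}+1,\alpha^-(z_h)\}$. Then $\alpha_h=\alpha^-(z_g)+h-g$ for some $g\le h$. So it suffices to show that
$$h-g+1\le\alpha^+(z_h)-\alpha^-(z_g)+1. \tag{2.3.2}$$
Let $i=u$ if $\alpha^-(z_g)=u$, and $i=\alpha^-(z_g)+q$ otherwise. Let $l=v$ if $\alpha^+(z_h)=v-q-1$, and $l=\alpha^+(z_h)+1$ otherwise. Then $t_i\le z_g\le z_h\le t_l$, and the right side of (2.3.2) equals $l-i+q-q\kappa$. If $i<l$, then (2.3.2) follows from lightness. If $i=l$, then $\kappa=0$ and $z_g=z_h$, and no point is listed more than $q$ times. This proves the claim.

By (S2) the corresponding determinant is positive, which gives the independence. Now replace the row belonging to the extra copy of $t^*$ by $(B_{\alpha_g}(t))_g$. Up to a constant sign, (S2) shows that the result is a spline $\sigma^*$ in the cone
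$$\{\sigma\in S_G\cap S(w)\mid Q\sigma\ge0\},$$
and that its derivative of order $w(t^*)$ at $t^*$ is nonzero.

Let $\sigma_G$ be a relative interior point of this cone. For each $t^*$, the function $|\sigma_G|$ dominates a positive multiple of $|\sigma^*|$. Hence $\sigma_G$ has no zeros in $G$ other than those of $Q$, and it vanishes to order exactly $w(\xi)$ wherever $w(\xi)<q$. At the remaining zeros, including $t_u$ and $t_v$, the adjacent pieces in $G$ are nonzero polynomials of degree at most $q$. This gives (2.3.1).

(2) Let $U$ be the union of the cells on which all of $S(w)$ vanishes. A generic element of $S(w)$ vanishes identically on no other cell, and it has zeros of multiplicity $q$ at the ends of each gap of $U$. By (S1) these gaps are light. Conversely, a light interval $G$ misses $U$, as $\sigma_G$ shows.

(3) Each gap has at least $q+1$ cells, so no B-spline is nonzero on two components of $U$. Change the signs of the coefficients of $\sigma$ accordingly. Then use (1) to add a suitable element of $S_G$ for each gap $G$. ∎

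**Definition 2.4.** For $d\in AC$, let $F_0=AC$, and let $F_{j+1}$ be the smallest exposed face of $F_j$ containing $d$. (A cone counts as an exposed face of itself.) The *depth* of $d$ is the least $s$ with $F_{s+1}=F_s$.

Then $d\in\operatorname{ri}F_s$, so $F_s$ is the minimal face $F$. The depth is $0$ exactly for interior data, and it is at most $1$ exactly when $F$ is exposed.

The whole chain can be found by counting. Take any $x_0\in K(d)$, let $\Xi=O\cup\operatorname{supp}\mu_{x_0}$ and $U_0=I$, and define
$$w_j=\begin{cases}2&\text{on }\Xi\cap\operatorname{int}U_j,\\1&\text{on }\Xi\setminus\operatorname{int}U_j,\\0&\text{off }\Xi,\end{cases}\qquad U_{j+1}=U(w_j),\qquad Z_j=U_j\cup\Xi .$$
By induction, the weights $w_j$ and the sets $U_j$ decrease. Each set $Z_j\setminus U_j$ is finite.

**Theorem 2.5.** *With this notation, the following hold.*

(1) *For $j\ge1$ there is a $\sigma_j\in S$ that vanishes on $Z_j$ and is positive on $Z_{j-1}\setminus Z_j$. On $U_{j-1}$ it equals $\sum_G|\sigma_G|$, where $G$ runs over the gaps of $U_j$ and $\sigma_G$ belongs to the weight $w_{j-1}$.*

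(2) *$C\cap A^{-1}(F_j)=C_{Z_j}$ for all $j$. Thus $Z_j$ and $U_j$ do not depend on $x_0$, the depth is the least $s$ with $U_{s+1}=U_s$, and $C_F=C_\Omega$ for $\Omega:=Z_s$.*

(3) *If $1\le j<s$, then some end of a gap of $U_j$ lies in $\Xi\cap\operatorname{int}U_{j-1}$ but not in $U_{j+1}$.*

*Proof.* (1) The weight $w_{j-1}$ is even in the interior of each component of $U_{j-1}$, so $\sigma_G$ does not change sign on such a component. For $j\ge2$ the gaps of $U_{j-1}$ are $w_{j-2}$-light, and for $j=1$ there are none. By Lemma 2.3(3), some spline equals $|\sigma_G|$ on $U_{j-1}$ and vanishes on $\Xi\setminus U_{j-1}$. Sum these splines over $G$.

(2) Assume the assertion for $j-1$. A linear functional that is nonnegative on $F_{j-1}$ annihilates $\ker\Delta$. It therefore has the form $Ax\mapsto\int\sigma\,d\mu_x$, with $\sigma\in S$ nonnegative on $Z_{j-1}$. It vanishes at $d$ if and only if $\sigma=0$ on $\Xi$. In that case $\sigma\in S(w_{j-1})$, so $\sigma=0$ on $Z_j$ by Lemma 2.3(2). Since $\sigma_j$ is one of these splines, the assertion for $j$ follows from (1).

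(3) Since $U_{j+1}\ne U_j$, some $\sigma\in S(w_j)$ does not vanish identically on $U_j$. By Lemma 2.3(3) we may assume that $\sigma$ satisfies $w_{j-1}$ on the gaps of $U_j$. But $\sigma\notin S(w_{j-1})$, by Lemma 2.3(2). So there is a $\xi\in U_j$ with $w_{j-1}(\xi)=2$, $w_j(\xi)=1$, and $\sigma'(\xi)\ne0$. As $\sigma$ vanishes on the cells of $U_{j+1}$, we have $\xi\notin U_{j+1}$. ∎

If $\nu\ge0$ is a finite measure on $\Omega\cap T$, then $d-\beta AJ\nu\in F$ for small $\beta>0$, because $d\in\operatorname{ri}F$. Hence
$$\mu_{x_0}\ge\beta\nu\quad\text{for some }x_0\in K(d). \tag{2.5.1}$$
By Carathéodory's theorem, $\mu_{x_0}$ can be taken finitely supported if $\nu$ is. In view of (2.5.1), we define the weights $w_j$ from now on with $\Xi=\Omega$.

**Theorem 2.6.** *Consider sets $\Omega=U\cup E$, where $U$ is solid and $E$ is a finite subset of its gaps. For a gap $(t_u,t_v)$ put $e_u=e_v=q$. For $u<i<v$ put $e_i=1$ if $t_i\in E$, and $e_i=0$ otherwise.*

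(1) *The map $\Omega\mapsto AC_\Omega$ is a bijection onto the nonempty faces of $AC$ from those sets that satisfy, in every gap,*
$$2\,\#\big(E\cap(t_i,t_l)\big)+e_i+e_l<l-i+q\qquad(u\le i<l\le v). \tag{2.6.1}$$

(2) *The face is exposed if and only if* (2.6.1) *remains true when each $e_i=1$ is replaced by $2$.*

(3) *For every knot sequence, the depths that occur are exactly $0,1,\dots,\lceil D/2\rceil$. In particular, all faces are exposed if and only if $D\le2$.*

*Proof.* (1) Every face is the minimal face of some $d$. By Theorem 2.5 it equals $AC_\Omega$, with $U=U_s$ and $E=\Omega\setminus U_s$, and it determines $\Omega$. To verify (2.6.1), let $\sigma=\sum_{j=1}^s\delta^j\sigma_j$. This spline vanishes on $\Omega$. It is positive at any given point off $\Omega$ once $\delta>0$ is small, since the first nonzero term is positive there.

Take $\delta$ so small that $\sigma>0$ at a point of each cell of the gap, and at points close to, and on both sides of, each $\xi\in E$. Then each $\xi\in E\cap(t_i,t_l)$ accounts for at least two zeros, counted with multiplicity. The ends $t_i,t_l$ account for at least $e_i+e_l$. Now (S1) gives (2.6.1).

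Conversely, assume (2.6.1). Choose $x_0\in C$ with $O\cup\operatorname{supp}\mu_{x_0}=\Omega$, and let $d=Ax_0$. Then $U\subset U_s$, and we must prove equality. If it fails, let $[t_i,t_l]$ be a maximal run of cells of $U_s$ in the closure of a gap $G=(t_u,t_v)$ of $U$.

The gaps of $U_s$ have at least $q+1$ cells. Hence exactly $l-i+q-q\kappa$ of the B-splines in $S_G$ are not identically zero on $[t_i,t_l]$, and these vanish on the rest of $U_s$. By (2.6.1), their number exceeds $w_s(G\cap[t_i,t_l])$. So a nontrivial combination of them satisfies $w_s$ on $U_s$. By Lemma 2.3(3), it can be changed on the gaps of $U_s=U(w_s)$ into an element of $S(w_s)$. By (S3), this element does not vanish identically on $U_s$. This contradicts Lemma 2.3(2).

(2) The face is exposed if and only if $U_1=U$, that is, if and only if the gaps of $U$ are $w_0$-light.

(3) Let $s\ge1$. Theorem 2.5(3) provides $s-1$ distinct points of $E$. Taking $(i,l)=(u,v)$ in (2.6.1) and summing over the gaps gives $2\,\#E\le D-1$. Hence $s\le\lceil D/2\rceil$. The following example realizes each positive value. ∎

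### *Example (Staircases)*

Let $0\le r\le(D-1)/2$ and $\Xi=O\cup\{t_3,t_5,\dots,t_{2r+1}\}$. We claim that
$$U_j=(a,t_{2(r-j)+3}]\cup[t_n,b)\qquad(1\le j\le r+1). \tag{2.6.2}$$
Put $h=r-j+1$. By induction, $w_{j-1}$ equals $2$ at $t_3,\dots,t_{2h+1}$ and equals $1$ at $t_{2h+3},\dots,t_{2r+1}$. A spline that vanishes to the left of $t_i$ has the form $\alpha(t-t_i)^q+\alpha'(t-t_{i+1})_+^q$ on $[t_i,t_{i+2}]$. A double zero at $t_{i+2}$ forces $\alpha=\alpha'=0$. Hence $U_j\supset(a,t_{2h+1}]$.

On the other hand, $(t_{2h+1},t_n)$ is $w_{j-1}$-light, because it contains only points of weight one at alternate knots and $n\ge2r+q+2$. This proves (2.6.2). Thus $U_{r+1}=O$, $\Omega=\Xi$, and $s=r+1$.

The smallest nonexposed case with $N=1$ has $k=2$ and $n=6$. Take $t_i=i$, with hat functions of integral one. The exposed face $d_3=d_4$ is of the kind treated in [4, Section 3]. On that face one has $2d_2\ge d_1+d_3$, and equality defines a face of $AC$ that is not exposed.

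## 3. Dependence of the Best Approximation on the Data

Fix $d\in AC$, with $s$, $U_j$, $Z_j$, and $\Omega$ as above, and let $E=\Omega\setminus U_s$. For $x\in L_2(I)$ put
$$\omega_{x,d}(\varepsilon)=\sup\{\|P_{K(d')}(x)-P_{K(d)}(x)\|\ \mid\ d'\in AC,\ |d'-d|\le\varepsilon\}.$$

**Definition 3.1.** Let $s\ge1$. A point of $\Omega$ is *active* if it is a limit point of $Z_{s-1}\setminus\Omega$. The vector $d$ is of *type I* if some active point lies in $U_s$. It is of *type II* if it is not of type I and some active point lies in $\operatorname{int}U_{s-1}$. Otherwise it is of *type III*. Put $p=q,\,2,\,1$ in the three cases, respectively, and
$$\theta=\frac{1}{p\,q^{s-1}}.$$
For $s=0$ put $\theta=1$.

Data of depth one are of type I. So are the staircases, since $t_1$ is active for them. By Theorem 2.6 we always have $\theta\ge q^{-\lceil D/2\rceil}$, with equality for the longest staircase.

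**Theorem 3.2.** *If $x$ is tame, then for all small $\varepsilon>0$,*
$$\omega_{x,d}(\varepsilon)\le c\,\varepsilon^{\theta/2}. \tag{3.2.1}$$
*For every $x\in L_2(I)$, the map $d\mapsto P_{K(d)}(x)$ is continuous on $AC$.*

*Remark.* Continuity fails for the cone of positive functions. Take $k=2$, $n=6$, and $d'=(0,\varepsilon,\varepsilon^4,0)$. Nonnegative interpolants exist, and each of them has mass at least $c\varepsilon$ on $[t_3,t_3+c'\varepsilon^3]$. Their norms therefore tend to infinity as $d'\to0$.

The proof needs two lemmas. Let $\rho_j(t)=\operatorname{dist}(t,Z_j)$, which vanishes off $T$.

**Lemma 3.3.** *Let $|d'-d|\le\varepsilon\le1$. Let $\nu\ge0$ satisfy $m(\nu)=\Delta d'$ and $\nu(T)\le R$. If $s\ge1$, then, with $c$ depending also on $R$,*
$$\int\rho_j^{\,q}\,d\nu\le c\,\varepsilon^{q^{1-j}}\quad(1\le j\le s),\qquad \int\rho_s^{\,p}\,d\nu\le c\,\varepsilon^{q^{1-s}}. \tag{3.3.1}$$
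*For every $s\ge0$ we have $\int\rho_s\,d\nu\le c\,\varepsilon^\theta$.*

*Proof.* By Theorem 2.5(1) and (2.3.1), $\rho_j^{\,q}\le c\sigma_j$ on $Z_{j-1}$. Both sides are Lipschitz functions, so
$$\rho_j^{\,q}\le c\,\sigma_j+c'\rho_{j-1}\quad\text{on }I.$$
The integral $\int\sigma_j\,d\nu$ is a linear function of $d'$ that vanishes at $d$, so it is $O(\varepsilon)$. Since $\rho_0=0$, induction and Hölder's inequality give the first estimate.

Consider $\sigma_s$ on $U_{s-1}$ near an active point $\xi$. By (2.3.1) it vanishes to order at most $q$ if $\xi\in U_s$, and to order at most $w_{s-1}(\xi)$ otherwise. Hence $\rho_s^{\,p}\le c\sigma_s$ on $Z_{s-1}$, and the second estimate follows in the same way. The last one follows from Hölder's inequality, and is trivial when $s=0$. ∎

Let $V_j$ be the coordinate subspace of $\mathbb R^D$ belonging to those $B_\alpha$ that do not vanish identically on $U_j$. Let $\pi_j$ be the orthogonal projection onto it. By (S3), $V_j=\operatorname{span}B(U_j)$. The remaining B-splines vanish to order $q$ on $U_j$, so
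$$|B(t)-\pi_jB(t)|\le c\,\operatorname{dist}(t,U_j)^q. \tag{3.3.2}$$

The next lemma produces interpolants of the perturbed data near *any* given interpolant of $d$.

**Lemma 3.4.** *Let $x_0\in K(d)$ and $\mu_0=\mu_{x_0}$. If $d'\in AC$, $|d'-d|\le\varepsilon$, and $\varepsilon$ is small, then there is a signed measure $\lambda$ on $T$ with*
$$\mu_0+\lambda\ge0,\qquad m(\lambda)=\Delta(d'-d),\qquad |\lambda|\le c,\qquad \|\lambda\|_*\le c\,\varepsilon^\theta .$$

*Proof.* Write $\eta=\varepsilon^\theta$, $U=U_s$, and $V=V_s$. The gaps of $U$ are $w_s$-light. So by Lemma 2.3(1), the vectors $B(\xi)$, $\xi\in E$, are linearly independent modulo $V$. Thus $\Delta F$ is the direct sum of $\operatorname{cone}B(U)$ and the rays through these vectors. Moreover,
$$\Delta d=g+\sum_{\xi\in E}\mu_0(\{\xi\})B(\xi),\qquad g:=m(\mu_0|_U).$$
Since $d\in\operatorname{ri}F$, the vector $g$ is interior to $\operatorname{cone}B(U)$ relative to $V$.

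By Lemmas 2.1(2) and 3.3, $\Delta d'=m(\nu)$ for a measure $\nu\ge0$ on $T$ of bounded mass with $\int\rho_s\,d\nu\le c\eta$. Let $(t_u,t_v)$ be a gap of $U$. By (2.6.1), its first and last cells do not meet $E$. On the first cell, $B_u$ is the only B-spline that is nonzero and does not belong to $V$. Hence
$$B(t)-\phi(t)B(t_{u+1})\in V\quad(t_u\le t\le t_{u+1}),\qquad \phi(t):=\Big(\frac{t-t_u}{t_{u+1}-t_u}\Big)^q\le c\rho_s(t).$$
The last cell is treated symmetrically.

Form $\nu_1\ge0$ from $\nu$ as follows. Discard $\nu|_U$. Replace the part of $\nu$ in the first cell of each gap by an atom of mass $\int\phi\,d\nu=O(\eta)$ at $t_{u+1}$, and proceed likewise in the last cell. Then $g':=m(\nu)-m(\nu_1)\in V$.

The unchanged part of $\nu$ stays at a fixed distance from $U$, so $\min\{1,\operatorname{dist}(t,E)\}\le c\rho_s(t)$ on it. Consequently there are numbers $\beta_\xi$ with
$$\Big\|\nu_1-\sum_{\xi\in E}\beta_\xi\delta_\xi\Big\|_*\le c\eta .$$
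It follows that $g'+\sum\beta_\xi B(\xi)=\Delta d+O(\eta)$. Since the sum is direct,
$$|g'-g|\le c\eta,\qquad \|\nu_1-\mu_0|_E\|_*\le c\eta .$$

Choose a polytope in $\operatorname{cone}B(U)$ that is a neighborhood of $g$ in $V$. For a large constant $c_0$, it contains $g+(g'-g)/(c_0\eta)$. This vector therefore equals $m(\nu_2)$ for a measure $\nu_2\ge0$ on $U\cap T$ of bounded mass. As soon as $c_0\eta\le1$, the measure
$$\lambda=\nu_1-\mu_0|_E+c_0\eta\,(\nu_2-\mu_0|_{U\cap T})$$
has all the required properties. ∎

*Proof of Theorem 3.2.* Let $x$ be tame and $|d'-d|\le\varepsilon$. Put $x_0=P_{K(d)}(x)$, $x'=P_{K(d')}(x)$, $z=x-x_0$, and $\eta=\varepsilon^\theta$. By Lemmas 3.4 and 2.1, there is an $\tilde x\in K(d')$ with
$$\|\tilde x-x_0\|^2+|\langle z,\tilde x-x_0\rangle|\le c\eta.$$
Hence
$$\|x-x'\|^2\le\|x-\tilde x\|^2\le\|z\|^2+c\eta . \tag{3.2.2}$$
In particular, $\|x'\|$ and $\mu_{x'}(T)$ are bounded.

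Now move all the mass of $\mu_{x'}$ to nearest points of $\Omega$. This adds a measure $\lambda'$ with $\|\lambda'\|_*\le\int\rho_s\,d\mu_{x'}$, and $x''=x'+J\lambda'$ lies in $C_\Omega=C_F$. By (1.1) there is a $y$, independent of $d'$, with $\langle z+A^*y,x''-x_0\rangle\le0$. Since $Ax''-Ax_0=d'-d+AJ\lambda'$, Lemma 2.1(3) gives
$$\langle z,x'-x_0\rangle\le c\Big(\varepsilon+\int\rho_s\,d\mu_{x'}\Big). \tag{3.2.3}$$
By Lemma 3.3, the right side is at most $c\eta$. Together with (3.2.2), this yields
$$\|x'-x_0\|^2=\|x-x'\|^2-\|z\|^2+2\langle z,x'-x_0\rangle\le c\eta,$$
which is (3.2.1). Continuity for arbitrary $x$ follows, because tame functions are dense and metric projections are nonexpansive. ∎

## 4. Sharpness and the Cone of Increasing Functions

The results of this section are the following two theorems.

**Theorem 4.1.** *Let $d\in AC$ have depth $s\ge1$.*

(1) *There is a bounded $x$ such that, for all small $\varepsilon$, we have $\omega_{x,d}(\varepsilon)\ge c\varepsilon^{\theta}$ if $d$ is of type I or III, and $\omega_{x,d}(\varepsilon)\ge c\varepsilon^{2\theta}$ if $d$ is of type II.*

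(2) *If $N=1$, there is a bounded $x$ such that $\omega_{x,d}(\varepsilon)\ge c\varepsilon^{\theta/2}$ for all small $\varepsilon$. Thus the exponent in* (3.2.1) *is exact at every boundary point.*

**Theorem 4.2.** *Let $N=1$, $k\ge2$, and $0\le r\le(D-1)/2$. Let $x_0$ be a step function that vanishes on $(a,t_1)$, has positive jumps at $t_1,t_3,\dots,t_{2r+1}$, and has no other jumps. Then $x_0$ is the minimum norm increasing interpolant to $d=Ax_0$, and for all small $\varepsilon$,*
$$c\,\varepsilon^{1/(2k^{r+1})}\le\omega_{0,d}(\varepsilon)\le c'\varepsilon^{1/(2k^{r+1})} .$$
*Consequently, $1/(2k^{\lfloor (n-k)/2\rfloor})$ is the largest exponent with which the minimum norm increasing interpolant is Hölder continuous at every point of $AC$.*

Both theorems rest on the fact that a small change in an interpolant can be hidden from the data almost completely. Let $X$ consist of $E$ together with $q+1$ interior points of each cell of $U_s$ other than the outer ones. For a fixed $\beta>0$, put $\mu_X=\beta\sum_{\xi\in X}\delta_\xi$.

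**Lemma 4.3.** *Let $0\le j\le s$, let $\tau>0$ be small, and let $g\in\mathbb R^D$ satisfy $|g|\le\tau$. If $j\ge1$, assume also that $g\in V_{j-1}$ and $|g-\pi_jg|\le\tau^q$. Then the masses and positions of the atoms of $\mu_X$ can be changed by at most $c\tau$ so as to give a measure $\nu\ge0$ on $T$ with*
$$|g+m(\nu-\mu_X)|\le c\,\tau^{q^j}.$$

*Proof.* For $j=0$ take $\nu=\mu_X$. For $1\le i\le j$, regard $\pi_im(\nu)$ as a function $\Phi_i$ of the masses of the atoms in $X\cap U_i$ and of the positions of those among them that lie in $\operatorname{int}U_{i-1}$. This function is of class $C^1$.

*Claim.* The derivative of $\Phi_i$ at $\mu_X$ maps onto $V_i$.

A vector of $V_i$ orthogonal to the range is the coefficient vector of a spline $\sigma$ that satisfies $w_{i-1}$ on $X\cap U_i$. By the choice of $X$, this spline vanishes on $U_s$. Hence it satisfies $w_{i-1}$ on all of $U_i$. By Lemma 2.3(3), it agrees on $U_i$ with an element of $S(w_{i-1})$. So it vanishes on $U_i$, and (S3) gives $\sigma=0$. This proves the claim.

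By the implicit function theorem, starting from any configuration near $\mu_X$, we can therefore change $\Phi_i$ by any small vector of $V_i$ through a change of the variables of comparable size.

We do this for $i=j,j-1,\dots,1$ in turn. Let $\tau_i=\tau^{q^{j-i}}$, and let $R=g+m(\nu-\mu_X)$ be the current residual. Before step $i$ we have
$$R\in V_{i-1},\qquad |R|\le c\tau_i,\qquad |R-\pi_iR|\le c\tau_i^{\,q}, \tag{4.3.1}$$
and only atoms originating in $\operatorname{int}U_i$ have been displaced. For $i=j$ this is the hypothesis.

In step $i$ we cancel $\pi_iR$ by a change of size $O(\tau_i)$. The atoms involved lie in $U_i$ before the step. After it they lie in $U_{i-1}$, within $O(\tau_i)$ of $U_i$. By (3.3.2), the new residual belongs to $V_{i-1}$ and has size $O(\tau_i^{\,q})=O(\tau_{i-1})$. This restores (4.3.1) for the next step. After step $1$ the residual is $O(\tau_0)$, as asserted. ∎

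**Lemma 4.4.** *Let $x_0\in K(d)$ be bounded and $0<\gamma\le1$. Let $\psi$ have compact support in $I$, with $\psi^{(N-1)}$ Lipschitz, $\psi\le0$ on $\Omega$, and $\int\psi\,d\mu_{x_0}=0$. Suppose that for each small $h>0$ there is a signed measure $\lambda$ on $T$ with*
$$\mu_{x_0}+\lambda\ge0,\quad |\lambda|\le c,\quad \|\lambda\|_*\le ch,\quad |m(\lambda)|\le ch^{1/\gamma},\quad \int\psi\,d\lambda\ge c'h .$$
*Put $x=x_0+\Lambda(-1)^N\psi^{(N)}$, with $\Lambda$ a large constant. Then $P_{K(d)}(x)=x_0$. For each small $h$ there is a $d'\in AC$ with $|d'-d|\le ch^{1/\gamma}$ such that $x'=P_{K(d')}(x)$ satisfies*
$$\|x-x'\|^2\le\|x-x_0\|^2-h. \tag{4.4.1}$$
*In particular, $\omega_{x,d}(\varepsilon)\ge c\varepsilon^\gamma$ for small $\varepsilon$.*

*Proof.* For $y\in C$ we have
$$\langle x-x_0,y-x_0\rangle=\Lambda\int\psi\,d\mu_y. \tag{4.4.2}$$
This is nonpositive on $K(d)\subset C_\Omega$, so $P_{K(d)}(x)=x_0$. Lemma 2.1 gives $d'$ and $\tilde x\in K(d')$ with $\mu_{\tilde x}=\mu_{x_0}+\lambda$ and $\|\tilde x-x_0\|^2\le ch$, where $c$ does not depend on $\Lambda$. Thus
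$$\|x-\tilde x\|^2\le\|x-x_0\|^2-2\Lambda c'h+ch.$$
This gives (4.4.1) for large $\Lambda$. The triangle inequality then gives $\|x'-x_0\|\ge ch$. ∎

For increasing functions, the last step can be improved.

**Lemma 4.5.** *Let $N=1$, $x_0\in K(d)$, $1\le j\le s$, and $p'\ge2$. Suppose that $x'\in C$ satisfies*
$$\mu_{x'}(T)\le c_1,\qquad \int\rho_j\,d\mu_{x'}\ge c_2h,\qquad \int\rho_j^{\,p'}d\mu_{x'}\le c_3h^{p'} .$$
*Then $\|x'-x_0\|^2\ge ch$.*

*Proof.* Let $\delta=c_2h/(2c_1)$. The set $\{\rho_j\ge\delta\}$ carries at least $c_2h/2$ of the first integral. By Hölder's inequality, its $\mu_{x'}$-measure is bounded below by a positive constant.

The set $I\setminus Z_j$ has finitely many components. On one of them, say $(\alpha,\alpha')$, the function $x'$ therefore rises by at least a constant $c_4$ across $[\alpha+\delta,\alpha'-\delta]$. But $x_0$ is constant on $(\alpha,\alpha')$. Hence $|x'-x_0|\ge c_4/2$ throughout $(\alpha,\alpha+\delta)$ or throughout $(\alpha'-\delta,\alpha')$. ∎

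*Proof of Theorem 4.1.* We choose a point $\xi\in\Omega$ and a measure $\lambda_0$ according to the type of $d$. In each case Lemma 4.3 is applied to $g=m(\lambda_0)$. By (2.5.1), we may fix $\beta>0$ and $x_0\in K(d)$ so that $\mu_{x_0}$ is finitely supported and $\mu_{x_0}\ge\mu_X+\beta\delta_\xi$.

*Type I.* Let $\xi\in U_s$ be active. It is an end of a gap of $U_s$ and lies in $\operatorname{int}U_{s-1}$. Let $\xi'$ be the point of that gap at distance $h$ from $\xi$, and let $\lambda_0=\beta(\delta_{\xi'}-\delta_\xi)$. By (3.3.2), Lemma 4.3 applies with $j=s$ and $\tau=ch$.

*Type II.* Let $\xi\in\operatorname{int}U_{s-1}$ be active, so that $\xi\in E$. Let $\lambda_0=\beta(\frac12\delta_{\xi-h}+\frac12\delta_{\xi+h}-\delta_\xi)$. Then $g\in V_{s-1}$, and $|g|\le ch^2$ because $B'$ is Lipschitz. Lemma 4.3 applies with $j=s-1$ and $\tau=ch^2$.

*Type III.* Here $s\ge2$. By Theorem 2.5(3), some end $\xi$ of a gap of $U_{s-1}$ lies in $\Omega\cap\operatorname{int}U_{s-2}$. Define $\lambda_0$ as for type I, using this gap. Lemma 4.3 applies with $j=s-1$ and $\tau=ch$.

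In all three cases, $\lambda=\lambda_0+\nu-\mu_X$ satisfies
$$\mu_{x_0}+\lambda\ge0,\qquad |\lambda|\le c,\qquad \|\lambda\|_*\le ch,\qquad |m(\lambda)|\le ch^{1/\theta}. \tag{4.1.1}$$

(1) For type I, note that $\xi\notin X$. Let $\psi(t)=\pm(t-\xi)\chi(t)$, with the sign making $\psi\ge0$ in the gap. Here $\chi\ge0$ is smooth and equals $1$ near $\xi$. Its support lies within the two cells adjacent to $\xi$ and contains no other atom of $\mu_{x_0}$. Then $\psi\le0$ on $\Omega$, and $\int\psi\,d\lambda=\beta h$ for small $h$. Lemma 4.4 applies with $\gamma=\theta$.

For the other two types we use a simpler perturbation. Take $t^*\in U_{s-1}\setminus\Omega$, and apply Lemma 4.3 to $g=hB(t^*)$ with $j=s-1$. Use the measure $h\delta_{t^*}+\nu-\mu_X$, and a smooth $\psi\ge0$ with $\psi(t^*)=1$ and $\psi=0$ on $\Omega$. Lemma 4.4 applies with $\gamma=q^{1-s}$. This is $2\theta$ for type II and $\theta$ for type III.

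(2) Let $(j,p')$ be $(s,q)$, $(s,2)$, or $(s-1,q)$, according as the type is I, II, or III. Put $\psi=\rho_j$. This function is nonnegative and vanishes on $\Omega$, so the measure in (4.1.1) satisfies $\int\psi\,d\lambda\ge\beta h$ for small $h$. Apply Lemma 4.4 with $\gamma=\theta$.

By (4.4.1), the mass $\mu_{x'}(T)$ is bounded. By (4.4.1) and (4.4.2),
$$2\Lambda\int\rho_j\,d\mu_{x'}=\|x'-x_0\|^2+\|x-x_0\|^2-\|x-x'\|^2\ge h .$$
In each of the three cases, (3.3.1) with $\varepsilon=ch^{1/\theta}$ gives $\int\rho_j^{\,p'}d\mu_{x'}\le ch^{p'}$. Lemma 4.5 now yields $\|x'-x_0\|\ge ch^{1/2}$, while $|d'-d|\le ch^{1/\theta}$. ∎

*Proof of Theorem 4.2.* Here $q=k$. By the staircase example, $s=r+1$, $U_s=O$, $X=E=\{t_3,\dots,t_{2r+1}\}$, and $\theta=k^{-s}$. The vectors $B(\xi)$, $\xi\in E$, are independent, so $d$ determines the jumps of an interpolant in $(t_1,t_n)$. It then determines the additive constant as well. Thus every element of $K(d)$ agrees with $x_0$ on $(t_1,t_n)$. Among increasing extensions to $I$, the function $x_0$ clearly has least norm. The upper estimate is Theorem 3.2.

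For the lower estimate, let $\beta$ be smaller than every jump of $x_0$, and let $\lambda_0=\beta(\delta_{t_1+h}-\delta_{t_1})$. Then $g=m(\lambda_0)=\beta B(t_1+h)$ lies in $V_{s-1}$ and has size $O(h^k)$. Apply Lemma 4.3 with $j=s-1$ and $\tau=ch^k$, and put $\lambda=\lambda_0+\nu-\mu_X$. We obtain
$$|m(\lambda)|\le ch^{1/\theta},\qquad \|\nu-\mu_X\|_*\le ch^k .$$

Let $\chi_h$ be the indicator function of $[t_1,t_1+h)$. Then $J\lambda_0=-\beta\chi_h$, and $|A\chi_h|\le ch^k$ because $M_1(t)=O((t-t_1)^{k-1})$. Lemma 2.1 therefore gives $d'$ with $|d'-d|\le ch^{1/\theta}$ and
$$\tilde x=x_0-\beta\chi_h+\zeta\in K(d'),\qquad \|\zeta\|_\infty\le c,\quad \|\zeta\|_{L_1}\le ch^k .$$
Since $k\ge2$, the element $x'=P_{K(d')}(0)$ satisfies, for small $h$,
$$\|x'\|^2\le\|\tilde x\|^2\le\|x_0\|^2-\tfrac12\beta^2h .$$

Hence $\langle-x_0,x'-x_0\rangle\ge\frac14\beta^2h$. Now (3.2.3), with $z=-x_0$ and $\varepsilon=ch^{1/\theta}=o(h)$, gives $\int\rho_s\,d\mu_{x'}\ge c'h$. By (3.3.1), $\int\rho_s^{\,k}\,d\mu_{x'}\le ch^k$. Lemma 4.5 gives $\|x'-x_0\|\ge ch^{1/2}$, which proves the lower estimate.

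Finally, the largest permitted value of $r+1$ is $\lceil D/2\rceil=\lfloor(n-k)/2\rfloor$. Since $\theta\ge k^{-\lceil D/2\rceil}$ at every point of $AC$, the last assertion follows from Theorem 3.2. ∎
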